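# Universality of Totally Dual Integral Systems and of Smooth Complete Fans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the integer programs $Min\ cx : Ax=b,\ x\in\mathbf N^n$ with $A$ and $c$ fixed. The tails of their reduced Gröbner basis determine which points are optimal. We show that even 0/1 tails, which belong to totally dual integral systems, can impose an arbitrary Diophantine condition on $A$. From an integer polynomial $f$ we construct a set of 0/1 vectors such that a fixed linear map sends the tableaux of the families with these tails onto the integer zeros of $f$. The number of rows grows with $f$. We prove the analogous statement for smooth complete fans, not required to be projective, in the fixed dimension ten. Hence it is undecidable whether a squarefree monomial ideal is an initial ideal of a toric ideal. For each $d\ge10$, it is also undecidable whether a simplicial $(d-1)$-sphere underlies a smooth complete toric variety. For some Picard number, the smooth complete toric varieties of dimension ten do not fall into finitely many polynomial families.

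KEY WORDS: INTEGER PROGRAMMING, REDUCED GRÖBNER BASIS, UNIMODULAR TRIANGULATION, FANLIKE SPHERE, HILBERT'S TENTH PROBLEM.

## 1 Introduction

We consider the family $\mathrm{IP}_{\{A,c\}}$ of programs $Min\ cx: Ax=b,\ x\in\mathbf N^n$ as $b$ varies, and ask what its set of optimal solutions says about $A$. Thomas [16] showed that, once ties are broken by a term order, the family has a unique minimal test set, its reduced Gröbner basis. Each element of this test set is directed from a minimal non-optimal point, its *tail*, to the optimum in the same fiber. The tails determine the optimal points and generate an initial ideal of the toric ideal of $A$. The problem of characterizing the monomial ideals that arise in this way is raised in [11, Section 3] and [17]. The chain theorem of Hoşten and Thomas [7] gives a necessary condition in terms of embedded primes.

We study the case in which that condition is vacuous and the programs are easiest to solve: all tails are 0/1 vectors. The optimal points are then those supported on the faces of a simplicial complex. This complex is a unimodular triangulation of the cone of $A$, which for generic $c$ means that $yA\le c$ is totally dual integral [8, Theorem 3.3]. Our first result is that, when the number of rows is unrestricted, the choice of this complex can express any Diophantine equation.

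There is a second natural version of the question. We drop the cost function, and ask that for *every* integer vector $b$ exactly one solution of $Ax=b,\ x\in\mathbf N^n$ be supported on a face. The complex is then a sphere, and $A$ defines the fan of a smooth complete toric variety [13]. Such spheres are called *fanlike*, and not every sphere is fanlike [6]. The varieties were classified for Picard number two by Kleinschmidt [9], for three by Batyrev [1], and for four by Choi, Jang and Vallée [2]. The last authors identify the lack of a characterization of fanlike spheres as a barrier to classification. Our second result is that spheres of dimension nine already express every Diophantine equation. So there is no algorithmic characterization, and classification by finite lists of polynomially parametrized matrices cannot continue through all Picard numbers.

These results are integer analogues of Mnëv's universality theorem [12], although we obtain a linear surjection and not an equivalence of realization spaces. The arithmetic uses known ideas, namely von Staudt constructions and the encoding of equations by low rank matrix completion (see [14]). The main task is geometric. A configuration with large entries usually needs many new rays before it becomes part of a unimodular triangulation, whereas we need one complex that serves for solutions of every size.

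Section 2 sets up realizations and three operations on them. Section 3 treats bounded integer programs (Theorem 3.2.3), and Section 4 treats complete fans (Theorem 4.3.2). The consequences are drawn in Section 5.

## 2 Unimodular Realizations of a Simplicial Complex

### 2.1 Test Sets with 0/1 Tails

Let $\Delta$ be a simplicial complex with $n$ vertices whose facets all have $d$ elements. Let $\mathcal O_\Delta$ be the set of points of $\mathbf N^n$ whose support is a face of $\Delta$.

**Definition 2.1.1** *A matrix $A\in\mathbf Z^{d\times n}$ is a* unimodular realization *of $\Delta$ if the columns of each facet form a basis of $\mathbf Z^d$, and $pos(\sigma)\cap pos(\tau)=pos(\sigma\cap\tau)$ for all faces $\sigma,\tau$.*

Here $pos$ denotes the cone generated by a set of columns, and we use one symbol for a vertex and its column. We write $\Sigma X$ for the sum of the columns in $X$ and $\mathbf ZX$ for the lattice they generate. The cones of a realization form a *unimodular fan*. If $\Delta$ is a sphere, each wall has a cone on both sides, so the fan is complete.

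**Lemma 2.1.2** *(i) Suppose the columns of $A$ generate $\mathbf Z^m$ and each non-empty fiber $\{x\in\mathbf N^n:Ax=b\}$ contains exactly one point of $\mathcal O_\Delta$. Then $m=d$ and $A$ is a unimodular realization of $\Delta$.*

*(ii) Suppose $A$ is a unimodular realization, and the optimal solutions of the linear programs $Min\ cx:Ax=b,\ x\ge0$ are exactly the non-negative vectors supported on faces. Then $\mathcal O_\Delta$ is the set of optimal solutions of $\mathrm{IP}_{\{A,c\}}$, and the tails are the incidence vectors of the minimal non-faces.*

*Proof:* (i) A linear dependence on a face, or an improper intersection of two cones, would give after scaling two points of $\mathcal O_\Delta$ in one fiber. The cones cover $pos(A)$, so $m=d$. Let $\sigma$ be a facet and $a$ any column. For large $N$ the vector $a+N\Sigma\sigma$ is interior to $pos(\sigma)$, so its representative in $\mathcal O_\Delta$ is supported on $\sigma$. Hence $a\in\mathbf Z\sigma$.

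(ii) For integral $b\in pos(A)$, the linear optimum is unique and integral. □

In the situation of (ii), $\Delta$ is the regular triangulation induced by $c$ [15, Chapter 8].

**Example 2.1.3** *Let $\Delta$ have facets $\{y,z\}$ and $\{y',z\}$. Its realizations are given by $y+y'=bz$ with $b\in\mathbf Z$. For $b\ge1$ and a suitable cost, the reduced Gröbner basis is the single segment from $(1,1,0)$ to $(0,0,b)$. Thus one set of tails can leave an integer parameter free.*

**Definition 2.1.4** *Let $B$ be a set of $d$ vertices and $\lambda:\mathbf Z^{d\times n}\to\mathbf Z^k$ a linear map. We say that $(\Delta,B,\lambda)$* encodes *$S\subseteq\mathbf Z^k$ if $B$ is a lattice basis in every unimodular realization $A$ of $\Delta$, and $S$ is the set of values $\lambda(A_B^{-1}A)$ over all these realizations.*

Fix $f\in\mathbf Z[\xi_1,\dots,\xi_k]$ and let $Z(f)$ be its set of integer zeros. By naming the intermediate results in an evaluation of $f$, we obtain a system of equations of the forms
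$$\xi=1,\qquad \xi+\eta=\zeta,\qquad \xi\eta=\zeta \tag{1}$$
whose integer solutions project onto $Z(f)$.

### 2.2 Relations, Joins and Flips

We use three standard facts.

(F1) A rational fan can be made unimodular by stellar subdivisions at lattice points in the relative interiors of non-unimodular cones. One first subdivides the non-simplicial cones in order of decreasing dimension, and then lowers the multiplicities [5, Section 2.6]. Unimodular cones are not changed, and stellar subdivisions preserve regularity.

(F2) Every rational fan is a subfan of a complete rational fan [4]. By (F1), every unimodular fan is a subfan of a complete unimodular fan. Such a completion can be found by exhaustive search.

(F3) Suppose the only linear relation on $X\cup Y$ equates a positive combination of all of $X$ with a positive combination of all of $Y$, where $|X|,|Y|\ge2$. We call $pos(X\cup Y)$ a *circuit cone*. Its proper faces are generated by the subsets that omit an element of $X$ and an element of $Y$. It has two triangulations [3, Section 2.4]. The facets of the *$X$-triangulation* omit one element of $X$, and those of the *$Y$-triangulation* omit one element of $Y$.

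For disjoint vertex sets $X,Y$ with $|X|\ge2$, we say that $\Delta$ contains the *pattern* $[X\mid Y]$ if $(X\setminus x)\cup Y$ is a facet for every $x\in X$. The next lemma is a form of the usual wall relation of a smooth fan.

**Lemma 2.2.1** *If $\Delta$ contains $[X\mid Y]$, then $\Sigma X\in\mathbf ZY$ in every unimodular realization.*

*Proof:* The $d+1$ vectors in $X\cup Y$ satisfy a primitive integer relation, unique up to sign. Deleting any $x\in X$ leaves a lattice basis, so the coefficients on $X$ are $\pm1$. If $x$ and $x'$ had opposite signs, they would lie on the same side of the hyperplane spanned by the other $d-1$ vectors. Two cones of the fan would then overlap. □

**Lemma 2.2.2** *Let $\Theta$ and $\Phi$ be unimodular fans in $\mathbf Z^r$ and $\mathbf Z^s$, and let $g$ be any map from the vertices of $\Theta$ to $\mathbf Z^s$. The columns $(x,g(x))$ for $x\in\Theta$ and $(0,y)$ for $y\in\Phi$ form a unimodular realization of the join $\Theta*\Phi$. It is complete if $\Theta$ and $\Phi$ are.*

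*Proof:* The matrix of each facet is block triangular with unimodular diagonal blocks. In a non-negative combination supported on a face, the first component determines the coefficients on $\Theta$. The second component then determines those on $\Phi$. If both fans are complete, such coefficients always exist. □

The following variant of a bistellar flip needs the circuit relation only modulo a line. This freedom is what lets complete fans carry nonlinear conditions.

**Lemma 2.2.3** *In a unimodular realization, let $F=\emptyset$, or let $F=\{v\}$ where some vertex $v'$ equals $-v$. Let $|X|,|Y|\ge2$ and $\Sigma X-\Sigma Y\in\mathbf ZF$. Suppose the complex contains $[Y\mid X\cup F]$, and also $[Y\mid X\cup v']$ in the second case. Replace these facets by those obtained on exchanging $X$ and $Y$. Then the same columns form a unimodular realization of the new complex, with the same union of cones.*

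*Proof:* Modulo $F$, the set $X\cup Y$ generates a circuit cone $Q$ with relation $\Sigma X=\Sigma Y$. One triangulation of $Q$ is unimodular, and so is the other because all coefficients are $\pm1$. By Lemma 2.2.2, the old facets and the new facets each form a unimodular triangulation of the preimage of $Q$. By (F3) the two agree on its boundary. All other facets meet this preimage only in boundary cones. □

## 3 Bounded Integer Programs

### 3.1 From Polynomials to Linear Tests

**Lemma 3.1.1** *One can compute a finite system of equations*
$$\Big\langle\beta_j,\sum_\alpha m_\alpha\alpha\Big\rangle=\kappa\qquad(m_\alpha,\kappa\in\mathbf Z) \tag{2}$$
*in unknown vectors $\alpha\in\mathbf Z^2$ and unknown integer covectors $\beta_j$, $j\in J$, with the following properties. There is a vector $\alpha_\xi$ for each unknown $\xi$ of (1), and in every solution of (2) the numbers $\langle\beta_1,\alpha_\xi\rangle$ solve (1). Every solution of (1) arises in this way, with all $\beta_j$ positive on a suitable basis $y_1,y_2$ of $\mathbf Z^2$.*

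*Proof:* Require $\langle\beta_i,\alpha_l\rangle=\delta_{il}$ for $i,l\le2$, so that these are dual bases. Require also $\langle\beta_3,\alpha_1\rangle=\langle\beta_3,\alpha_2\rangle=1$. For each $\xi$, the equations
$$\langle\beta_2,\alpha_\xi\rangle=\langle\beta_1,\alpha'_\xi\rangle=\langle\beta_3,\alpha_\xi-\alpha'_\xi\rangle=0$$
say that $\alpha_\xi=\xi\alpha_1$ and $\alpha'_\xi=\xi\alpha_2$ for one integer $\xi$. The linear equations of (1) are imposed with $\beta_1$. For each product $\xi\eta=\zeta$, take a new covector $\beta$ and require
$$\langle\beta,\alpha_2\rangle=1,\qquad\langle\beta,\alpha_1-\alpha'_\xi\rangle=0,\qquad\langle\beta,\alpha_\eta-\alpha'_\zeta\rangle=0 .$$
These say that $\beta=(\xi,1)$ and $\xi\eta=\zeta$. All the covectors are positive on the basis $(1,N),(1,N+1)$ for large $N$. □

We call a pair $t=(j,+)$ or $(j,-)$ a *type*. Introduce symbols $o$ and $p_\alpha$, one $p_\alpha$ for each unknown vector, and call them *points*. For integer functions $n_t$ on the points, extended linearly, consider the conditions
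$$n_{j+}(p_\alpha-o)=0\ \text{ for all } j,\alpha,\qquad n_{j-}\Big(\sum m_\alpha(p_\alpha-o)\Big)=\kappa\ \text{ for each equation (2)}. \tag{3}$$
With auxiliary points, each used for one type only, (3) can be rewritten as a list of conditions
$$n_t(p)=n_t(q)\qquad\text{or}\qquad n_t(p+p')=n_t(q+q')+1,$$
each on distinct points. Indeed, measure values relative to $o$. The first kind of condition makes copies. The second gives the constants $1$ and $-1$, and then addition.

For a condition of the first kind, take a new symbol $w$ and the sets $\{p,w\}$, $\{q,w\}$. For one of the second kind, take new symbols $w,w'$ and the sets $\{q,w\}$, $\{q',w'\}$, $\{p,p',w,w'\}$. We call the new symbols *witnesses* and the sets *tests*, both of type $t$. Eliminating the witnesses gives the following.

**Observation 3.1.2** *Values on $o$ and the $p_\alpha$ satisfy (3) if and only if they extend to the auxiliary points and witnesses so that $n_t(\Sigma H)=-1$ for every test $H$ of type $t$.*

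Finally take five more symbols and the five *anchor sets*
$$\{r_1,s_0\},\quad\{r_2,s_0\},\quad\{r_2,s_1\},\quad\{r_2,s_2\},\quad\{r_1,s_1,s_2\}.$$
If each anchor set sums to zero in an abelian group, then $r_1=r_2=-s_i$, and the last set shows that all five elements vanish.

Let $V$ be the set of all symbols and $\mathcal H$ the family of tests and anchor sets. No member of $\mathcal H$ contains another. Give weight $\omega=-1$ to the points and the $r_i$, weight $1$ to the witnesses, and weight $2$ to the $s_i$. Tests have total weight zero and anchor sets have positive total weight. Every member of $\mathcal H$ contains a symbol of negative weight.

### 3.2 The Complex and its Realizations

**Lemma 3.2.1** *One can compute a lattice with basis $U$, subsets $W_H\subset U$ for $H\in\mathcal H$, and a regular subdivision of a pointed cone with ray generators $E\supseteq U\sqcup V$, such that:*

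*(i) each $(H\setminus x)\cup W_H$ with $x\in H$ is a lattice basis, and $\Sigma H$ is a positive combination of all of $W_H$;*

*(ii) for each test $H$, the circuit cone $Q_H=pos(H\cup W_H)$ is a maximal cell;*

*(iii) all other maximal cells are unimodular, and they include $pos((H\setminus x)\cup W_H)$ for each anchor set $H$ and each $x\in H$.*

*Proof:* Let $L_H=\mathbf Z^H/\mathbf Z(1,\dots,1)$. For $x\in H$, let $\ell_{H,x}$ be the linear form on $L_H$ with value $\omega(y)$ on the class of each $y\in H\setminus x$. Its value on the class of $x$ is $\omega(x)-\omega(H)\le\omega(x)$. Hence all these forms are negative on the class of a symbol of negative weight. Extend that class to a basis of $L_H$, and add large multiples of it to the other basis vectors. This gives a basis $U_H$ on which every $\ell_{H,x}$ is negative.

Our lattice is $\mathbf Zu_\infty\oplus\bigoplus_H L_H$, with basis $U=\{u_\infty\}\cup\bigcup U_H$. Put $W_H=U\setminus U_H$. For a large integer $M$, assign to $x\in V$ the vector with $u_\infty$-coordinate $M$ whose component in $L_H$ is the class of $x$ if $x\in H$, and $M\Sigma U_H$ otherwise. All these vectors have positive coordinate sum, so together with $U$ they generate a pointed cone.

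The component of $\Sigma H$ in $L_H$ is zero. Its other coordinates are positive, because each $H'\ne H$ misses an element of $H$. Since $H\setminus x$ gives a basis of $L_H$, (i) follows.

Put $\omega=0$ on $U$ and extend $\ell_{H,x}$ by zero to the other summands. For large $M$ we have $\ell_{H,x}\le\omega$ on $U\cup V$. Equality holds exactly on $H\cup W_H$ if $H$ is a test, and exactly on $(H\setminus x)\cup W_H$ if $H$ is an anchor set. So the regular subdivision with heights $\omega$ has the cells named in (ii) and (iii). All proper faces of a cell $Q_H$ are unimodular, by (i) and (F3). We may therefore apply (F1) to the remaining cones without changing any named cell. □

From now on $\omega$ denotes rational heights on $E$ that induce this subdivision. Let $\Delta_0$ be the triangulation obtained by giving each $Q_H$ its $H$-triangulation.

Take new vertices $y_1,y_2,y_1',y_2'$ and $Z=\{z_j:j\in J\}$. Let $\Delta_1$ be the complex on them with minimal non-faces $\{y_1,y_1'\}$ and $\{y_2,y_2'\}$. Put
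$$\sigma_+=\{y_1,y_2\}\cup Z,\qquad\sigma_-=\{y_1',y_2'\}\cup Z,\qquad F_{j\pm}=\sigma_\pm\setminus z_j .$$
We define $\Delta$ to be the join $\Delta_0*\Delta_1$ together with one further facet $H\cup W_H\cup F_t$ for each test $H$ of type $t$. All facets have $d=|U|+|J|+2$ elements.

To realize $\Delta$, choose integers $b_{ij}\ge1$. In the lattice $\Lambda$ with basis $\sigma_+$, put $y_i'=\sum_jb_{ij}z_j-y_i$. Let $K$ be the cone generated by the vertices of $\Delta_1$. Each point of $K$ has a unique non-negative representation supported on a face of $\Delta_1$, namely the one with the least coefficients of $y_1',y_2'$. The coefficient of $z_j$ in this representation is the minimum of the four forms
$$n_{j,T}\Big(\sum\mu_iy_i+\sum\nu_lz_l\Big)=\nu_j+\sum_{i\in T}b_{ij}\mu_i,\qquad T\subseteq\{1,2\}.$$
So $K$ is the pointed cone on which all $n_{j,T}$ are non-negative. We put $n_{j+}=n_{j,\emptyset}$ and $n_{j-}=n_{j,\{1,2\}}$. The generators of $K$ on which $n_t$ vanishes are exactly those in $F_t$. Every other form $n_{l,T}$ is positive on $\Sigma F_t$.

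Let $g_0:E\to\Lambda$ vanish outside $V$, and put $q_H=\sum_{x\in H}g_0(x)$. For a large $N$ with $N\omega$ integral, let $g(x)=g_0(x)+N\omega(x)\Sigma Z$. Let $A$ have the columns $(x,g(x))$ for $x\in E$ and $(0,y)$ for $y\in\Delta_1$. Its cone is pointed, since $pos(E)$ and $K$ are.

**Lemma 3.2.2** *Suppose that for each test $H$ of type $t$ we have $n_t(q_H)<0$, while all other forms $n_{l,T}$ are non-negative on $q_H$. Then for large $N$, the complex $\Delta$ is the regular triangulation of $A$ induced by an integer cost $c$. It is unimodular if $n_t(q_H)=-1$ for all tests.*

*Proof:* Write a non-negative real solution as $(e,e')$, where $e$ is indexed by $E$. We minimize lexicographically $\omega\cdot e$, then $\sum_{x\in V}e_x$, then $e'_{y_1'}+e'_{y_2'}$.

Up to scaling, the configuration $E$ has finitely many elementary relations $\gamma$, that is, relations of minimal support. Since $\Sigma Z$ is interior to $K$, for large $N$ we have $\sum\gamma_xg(x)\in K$ whenever $\omega\cdot\gamma>0$. If $e$ is not supported on a cell, some such $\gamma$ satisfies $e-\epsilon\gamma\ge0$ for small $\epsilon>0$. Increasing $e'$ suitably then gives a better solution. Hence the first objective is minimal exactly when $e$ is supported on a cell.

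If that cell is a simplex, the right hand side determines $e$. If it is $Q_H$, the candidates are $e=e_0+s\rho_H$ with $s\ge0$. Here $e_0$ is supported on a face of $\Delta_0$, and $\rho_H$ is the relation on $H\cup W_H$ with coefficient one on $H$. The feasible values of $s$ form an interval, and the second objective selects the least one.

Since $\omega\cdot\rho_H=0$, lowering $s$ by $\epsilon$ replaces the point $q\in K$ represented by $e'$ with $q+\epsilon q_H$. By hypothesis this stays in $K$ for small $\epsilon$ exactly when $n_t(q)>0$. So $s$ is least exactly when $s=0$ or $e'$ is supported on $F_t$. The third objective then makes the support of $e'$ a face of $\Delta_1$.

Thus optima are unique and are exactly the solutions supported on faces of $\Delta$. A weighted sum of the three objectives with rapidly decreasing weights has the same optima, since only its signs on the elementary relations of $A$ matter. Scaling gives $c$.

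The facets of the join are unimodular by Lemma 2.2.2. The lattice generated by $H\cup W_H\cup F_t$ contains $(0,q_H)$. If $n_t(q_H)=-1$ with $t=(j,\pm)$, it therefore contains $z_j$, and hence a facet of the join. □

**Theorem 3.2.3** *From $f$ one can compute a triple $(\Delta,B,\lambda)$ that encodes $Z(f)$, where $\Delta$ is a regular triangulation of a pointed cone whose dimension depends on $f$. Every point of $Z(f)$ is obtained from a non-negative matrix $A$ with an integer cost $c$ such that the set of optimal solutions of $\mathrm{IP}_{\{A,c\}}$ is $\mathcal O_\Delta$.*

*Proof:* First take all $b_{ij}=1$. Let $g_0$ vanish except on the witnesses, where for type $t=(j,\pm)$ it equals $-z_j$ plus a large multiple of $\Sigma F_t$. Lemma 3.2.2 shows that $\Delta$ is a regular triangulation, whether or not $f$ has a zero.

Now consider any unimodular realization of $\Delta$. For each anchor set $H$ and either sign, $\Delta$ contains $[H\mid W_H\cup\sigma_\pm]$. By Lemma 2.2.1, the anchor sets sum to zero modulo $\mathbf Z(U\cup\sigma_\pm)$. This lattice therefore contains the five anchor symbols, and hence a facet. As $|U\cup\sigma_\pm|=d$, both sets $U\cup\sigma_\pm$ are bases of $\mathbf Z^d$.

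Let $n_{j\pm}$ be the $z_j$-coordinate in the basis $U\cup\sigma_\pm$. For a test $H$ of type $t=(j,\pm)$, the complex contains $[H\cup z_j\mid W_H\cup F_t]$. Lemma 2.2.1 gives $n_t(\Sigma H)=-1$, so (3) holds.

The form $\beta_j=n_{j-}-n_{j+}$ vanishes on $U\cup Z$. It is thus an integer covector on $\mathbf Z^d/\mathbf Z(U\cup Z)\cong\mathbf Z^2$. With $\alpha$ the class of $p_\alpha-o$, conditions (3) give a solution of (2). Hence the numbers $n_{1-}(p_{\alpha_\xi}-o)$ solve (1). Each is a difference of two entries of the tableau for $B=U\cup\sigma_-$. We let $\lambda$ list those belonging to $\xi_1,\dots,\xi_k$.

Conversely, start with a solution of (1), and take the solution of (2) and the basis $y_1,y_2$ from Lemma 3.1.1. Put $b_{ij}=\langle\beta_j,y_i\rangle$, $g_0(o)=0$ and $g_0(p_\alpha)=\alpha\in\mathbf Zy_1+\mathbf Zy_2$. Then (3) holds in $\Lambda$. By Observation 3.1.2, we can give the auxiliary points and witnesses of type $(j,\pm)$ values in $\mathbf Zz_j$ so that $n_t(q_H)=-1$ for all tests. Give the anchor symbols the value zero.

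Add a large multiple of $\Sigma F_t$ to each witness of type $t$. Every test contains a witness, so the hypotheses of Lemma 3.2.2 now hold. That lemma and Lemma 2.1.2 give $A$ and $c$, and $\lambda$ returns the chosen zero of $f$. A pointed rational cone lies in a unimodular cone, so unimodular row operations make $A$ non-negative. □

## 4 Complete Fans in Dimension Ten

The construction above places its tests on the boundary of a cone and spends new coordinates on each of them. We now work without a boundary and in fixed dimension.

### 4.1 Arithmetic with Parallel Lines

Number the products $\xi\eta=\zeta$ in (1) by $j=6,7,\dots$. Given a solution of (1), define the *standard directions* in $\mathbf Z^3$ by $z=(0,0,1)$ and
$$v_1=(1,0,0),\quad v_2=(0,1,0),\quad v_3=(1,-1,0),\quad v_4=(1,1,1),\quad v_5=(2,1,1),\quad v_j=(1,j,\xi),$$
with $z'=-z$ and $v_j'=-v_j$. The first two coordinates of $v_j$ form a primitive vector $\bar v_j\in\mathbf Z^2$. The $\bar v_j$ are pairwise non-parallel and do not depend on the solution.

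More generally, a *system of directions* in a lattice consists of vectors $z,z',v_j,v_j'$ such that $z'=-z$, $v_j'\ne v_j$, and each pair $\{v_j,z\}$ and $\{v_j',z\}$ is part of a basis.

We consider graphs in which each edge $il$ is labeled by one of the conditions
$$P_i=P_l,\qquad P_i-P_l=v-v'\quad(v\in\{z,v_1,\dots,v_5\}),\qquad P_i-P_l\in\mathbf Zv_j .$$
A *drawing* assigns lattice points $P_i$ to the nodes so that all these conditions hold.

**Lemma 4.1.1** *One can compute a labeled graph $G$, with a node $o$ and a node for each unknown $\xi$ of (1), such that the following hold. In every drawing, for any system of directions, $P_\xi-P_o=\xi v_1$ with integers $\xi$ solving (1). Every solution of (1) arises from a drawing in $\mathbf Z^3$ with its standard directions.*

*Proof:* We may assume $P_o=0$. For each $j\le5$, join a new node to $o$ by two edges, labeled $v_j-v_j'$ and $\mathbf Zv_j$. Then $v_j'$ is a primitive multiple of $v_j$ other than $v_j$, so $v_j'=-v_j$. Closed walks with steps $\pm2v_j$ and $\pm2z$ can now impose
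$$v_3=v_1-v_2,\qquad v_4=v_1+v_2+z,\qquad v_5=2v_1+v_2+z .$$
Modulo $z$, the vectors $v_1$ and $v_2$ are primitive. If they were parallel there, then $v_3$ or $v_4$ would vanish modulo $z$, which is excluded. So $v_1,v_2,z$ are independent, and we use them as coordinate vectors.

A *number* is a node joined to $o$ along $v_1$, so its position is $(\xi,0,0)$ with $\xi\in\mathbf Z$. Take a number for each unknown.

To add $\xi$ and $\eta$, join a new node to $\xi$ along $v_3$ and to $o$ along $v_2$. It lies at $(0,\xi,0)$. Join a second node to this one along $v_1$ and to $\eta$ along $v_2$. It lies at $(\eta,\xi,0)$. A number joined to it along $v_3$ equals $\xi+\eta$. The number $2$ is given by an edge labeled $v_1-v_1'$, and the number $1$ by $\xi+\xi=2$.

Next we read off two coordinates of a node $P$. Join $P$ to a new node $Q$ by a path with one edge along $v_1$ and one along $v_2$. Join $Q$ to $o$ along $v_5$ and to a number $h$ along $v_4$. These conditions can be met exactly when $P=(x,y,h)$ with integers $x,y$. Also join $P$ to a number $r$ by a path with one edge along $v_4$ and one along $v_2$. This can be met exactly when $r=x-h$. So the first and third coordinates of $P$ are available as numbers.

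For the $j$th product $\xi\eta=\zeta$, join two new nodes to $o$ along $v_j$. Require their first and third coordinates to be $(1,\xi)$ and $(\eta,\zeta)$ respectively. The two positions are linearly dependent, so $\zeta=\xi\eta$. Conversely, for a solution with its standard directions, the positions $v_j$ and $\eta v_j$ meet these requirements. □

An edge may be subdivided by keeping its label on one piece and labeling the other pieces with equalities. In particular we may assume that $G$ is simple.

### 4.2 Construction of the Sphere

We build a complete unimodular fan from a solution of (1) and its drawing. No combinatorial choice will depend on the solution.

**Step 1: A fan for the directions.** Extend $(\bar v_j,0)$ and $b=(0,\bar v_j)$ to a basis of $\mathbf Z^4$ by vectors $f_1,f_2$, and put $D_j=\{b,\ Nb+f_1,\ Nb+f_2\}$. The two cones generated by $D_j$ and one of $\pm(\bar v_j,0)$ are unimodular. Their union lies within an angle $O(1/N)$ of the plane spanned by $(\bar v_j,0)$ and $(0,\bar v_j)$. These planes meet pairwise only in the origin, so for large $N$ the cones form a fan. Complete it by (F2).

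Now use Lemma 2.2.2 to join this fan with $\{z\},\{z'\}$ in a fifth coordinate. Identify $(x,y,h)\in\mathbf Z^3$ with $(x,y,0,0,h)$. Lift $\pm(\bar v_j,0)$ to $v_j$ and $v_j'$, and lift all other rays to height zero. We obtain a complete unimodular fan $\Phi$ in $\mathbf Z^5$ whose complex is independent of the solution. Each facet contains exactly one of $z,z'$, and exchanging the two gives another facet.

The condition on each edge $il$ of $G$ can be written as
$$(P_i+\Sigma C_i)-(P_l+\Sigma C_l)\in\mathbf ZF, \tag{4}$$
where $F,C_i,C_l$ are vertex sets of $\Phi$ that depend on the edge:

- For $P_i=P_l$, take $F=\emptyset$ and let $C_i=C_l$ be a facet.
- For $P_i-P_l=v-v'$, take $F=\emptyset$ and facets $C_l\ni v$ and $C_i=(C_l\setminus v)\cup v'$.
- For $P_i-P_l\in\mathbf Zv_j$, take $F=\{v_j\}$ and $C_i=C_l=D_j\cup z$.

**Step 2: A fan for the graph.** Place the nodes of $G$ at distinct integer points $x_i$ of the curve $(1,s,s^2,s^3)$. Any four are independent, so the edges span the cones of a two-dimensional fan. Make this fan unimodular by (F1), subdividing $G$ accordingly. In $\mathbf Z^4\oplus\mathbf Z\delta$, put $x_i'=x_i+\delta$.

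For each edge $e=il$, extend $x_i,x_l$ to a basis of $\mathbf Z^4$ by $f_1,f_2$, and define four new vectors
$$t_1=x_i+x_l,\qquad t_2=Nt_1+f_1,\qquad t_3=Nt_1+f_2,\qquad t_4=t_1+t_2+t_3+\delta .$$
For the end $i$ of $e$, put $H=\{x_i',t_1,t_2,t_3\}$ and $W=\{x_i,t_4\}$, and do likewise for $l$. Then $\Sigma H=\Sigma W$, and $H\cup W$ generates the lattice. So $Q_{e,i}=pos(H\cup W)$ is a circuit cone whose two triangulations are unimodular.

For large $N$ these cones meet in common faces. There are three cases.

- The cones $Q_{e,i}$ and $Q_{e,l}$ lie on opposite sides of their common facet $pos(t_1,\dots,t_4)$.
- Let $e=il$ and $e'=im$ be distinct. Modulo $x_i$ and $\delta$, the new vectors of the two edges approach the distinct rays of $x_l$ and $x_m$. Hence $Q_{e,i}\cap Q_{e',i}=pos(x_i,x_i')$.
- Let $e\ne e'$ and $i\ne m$. The section of $Q_{e,i}$ with first coordinate one converges to that of $pos(x_i,x_i',t_1)$. This projects along $\delta$ to the half of $e$ containing $i$. That half is disjoint from the half of $e'$ containing $m$, so $Q_{e,i}\cap Q_{e',m}=\{0\}$.

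Give each $Q_{e,i}$ its $W$-triangulation. By (F2), extend the result to a complete unimodular fan $\Theta$ in $\mathbf Z^5$.

**Step 3: The join and its flips.** Realize $\Theta*\Phi$ in $\mathbf Z^{10}$ by Lemma 2.2.2, with the following lifting. Put $g(x_i')=P_i$. For each edge choose one end $i$ and put $g(t_4)=P_i+\Sigma C_i$. Put $g=0$ elsewhere. By (4), at both ends of each edge we have
$$\Sigma H+\Sigma C-\Sigma W\in\mathbf ZF, \tag{5}$$
where $C$ is the set attached to that end.

Apply Lemma 2.2.3 at each end, with $X=H\cup C$ and $Y=W$. The facets removed by different flips lie over different cones $Q_{e,i}$, so the flips do not interfere.

Let $z^*$ be the one of $z,z'$ that lies in $C$, and let $z^{**}$ be the other. The new complex contains
$$[\,H\cup C\mid W\cup F\,]\qquad\text{and}\qquad[\,W\cup z^{**}\mid H\cup(C\setminus z^*)\cup F\,]. \tag{6}$$
The first pattern consists of new facets. The second consists of one new facet and two unchanged facets of the join.

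**Step 4: Anchors.** This step will force $z'=-z$ in every realization. Let $U=\{u_1,\dots,u_9\}$ be a basis of $\mathbf Z^9$, and put
$$a=u_1+\dots+u_8-u_9,\qquad b_i=u_9-u_i\quad(i\le8).$$
Consider the two families of subsets of $\{1,\dots,8\}$
$$\mathcal S=\{12,13,23,14,15,16,27,38\},\qquad\mathcal T=\{17,28,36,45,678\}.$$
No set in $\mathcal S\cup\mathcal T$ contains another. For each such set $I$, let $X_I=\{a\}\cup\{b_i:i\in I\}$ and $Y_I=\{u_i:i\le9,\ i\notin I\}$. Then
$$\Sigma X_I=\sum_{i\le8,\ i\notin I}u_i+(|I|-1)u_9 .$$
So $pos(X_I\cup Y_I)$ is a circuit cone. Give it the $Y_I$-triangulation if $I\in\mathcal S$, and the $X_I$-triangulation if $I\in\mathcal T$. These are unimodular, because $(X_I\setminus a)\cup Y_I$ is a basis and the omitted vectors have coefficient one in the relation.

These cones meet in common faces. Suppose a point lies in the cones of both $I$ and $I'$, with coefficients $s$ and $s'$ on $a$. Its $i$th coordinate $\mu_i$ satisfies $s'\le\mu_i\le s$ for $i\in I\setminus I'$, and $s\le\mu_i\le s'$ for $i\in I'\setminus I$. Hence $s=s'$, and only common generators occur in the two representations.

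We call this fan an *anchor*. It lies in a pointed cone, since $\mu_1+\dots+\mu_8+2\mu_9$ is positive on its generators. So it lies in a unimodular cone, and a lattice automorphism moves it into any prescribed full-dimensional unimodular cone. Place three copies in the interior of the orthant $\mathbf R^9_+$, meeting pairwise only in the origin. Applying (F2) to these copies and the boundary of the orthant, we obtain a unimodular triangulation of the orthant that contains them and has the same boundary.

Choose a facet of $\Theta$ outside the cones $Q_{e,i}$, which all lie in a half-space. Let $\kappa$ be its union with a facet of $\Phi$ from which $z$ has been deleted. In the basis $\kappa\cup z$, the facets $\kappa\cup z$ and $\kappa\cup z'$ cover $\mathbf R^9_+\times\mathbf R$. Replace them by the join of our triangulation with $\{z\},\{z'\}$, lifting the three copies of $a$ to height $-1$ and all other rays to height zero.

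For $I\in\mathcal S$ we now have $\Sigma X_I+z=\Sigma Y_I$. Apply Lemma 2.2.3 with $X=X_I\cup z$, $Y=Y_I$ and $F=\emptyset$. For each copy of the anchor, the result contains
$$[X_I\cup z\mid Y_I]\quad(I\in\mathcal S),\qquad[X_I\mid Y_I\cup z],\ \ [X_I\mid Y_I\cup z']\quad(I\in\mathcal T). \tag{7}$$
The patterns (6) are unaffected.

Let $\Delta$ be the final complex. Its list of facets is defined without reference to a solution of (1). It arises from a join of spheres by subdivision and by flips, each of which replaces a ball by a ball with the same boundary. So $\Delta$ is a simplicial sphere of dimension nine, whether or not (1) is solvable.

### 4.3 Recovering a Solution

We now consider an arbitrary unimodular realization of $\Delta$.

**Lemma 4.3.1** *In every unimodular realization, $z'=-z$.*

*Proof:* Fix one anchor and apply Lemma 2.2.1 to (7). Modulo $\mathbf Z(U\cup z)$, every $\Sigma X_I$ vanishes. The graph $\mathcal S$ is connected and contains the triangle $123$, so all $b_i$ have the same class $b$. The sets $12$ and $678$ give $a+2b=a+3b=0$, so $a=b=0$. Thus $\mathbf Z(U\cup z)$ contains a facet, and the ten vectors $U\cup z$ form a basis.

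Let $\phi$ be the $z$-coordinate in this basis. For $I\in\mathcal S$ we have $\phi(\Sigma X_I)=-1$. As before, all $\phi(b_i)$ are equal. Hence $\phi(\Sigma X_I)=-1$ for every pair $I$.

Let $I$ be a pair in $\mathcal T$. Since $\Sigma X_I\in\mathbf Z(Y_I\cup z)$ has $z$-coordinate $-1$, the ten vectors $X_I\cup Y_I$ generate $z$. They therefore generate a facet and form a basis. For each $x\in X_I$, (7) gives the pattern $[\{z,z'\}\mid(X_I\setminus x)\cup Y_I]$. So $z+z'$ has $x$-coordinate zero in this basis, and $z+z'\in\mathbf ZY_I$.

The pairs in $\mathcal T$ cover $\{1,\dots,8\}$, so $z+z'\in\mathbf Zu_9$. The three anchors give three distinct primitive vectors $u_9$, and these cannot lie on one line. Hence $z+z'=0$. □

**Theorem 4.3.2** *From $f$ one can compute a triple $(\Delta,B,\lambda)$ that encodes $Z(f)$, where $\Delta$ is a simplicial sphere of dimension nine. Its unimodular realizations are smooth complete fans in $\mathbf Z^{10}$, which are not required to be projective.*

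*Proof:* Take any unimodular realization and one end of an edge of $G$. The set $H\cup W\cup(C\setminus z^*)\cup F$ is a facet, hence a basis. By (6) and Lemma 2.2.1, $z^*$ has coordinate $-1$ on each element of $H\cup(C\setminus z^*)$, and $z^{**}$ has coordinate $-1$ on each element of $W$. By Lemma 4.3.1, $z^*=-z^{**}$ has coordinate $+1$ on each element of $W$. This proves (5).

Put $P_i=x_i'-x_i$. Subtracting the relations (5) at the two ends of an edge cancels $t_1,\dots,t_4$ and gives (4). The vectors $z,z',v_j,v_j'$ form a system of directions, because $\{v_j,z\}$ and $\{v_j',z\}$ are faces. So $P$ is a drawing of $G$. By Lemma 4.1.1, $P_\xi-P_o=\xi v_1$ for a solution of (1).

Let $B$ be a facet containing $v_1$, and let $\lambda$ list the $v_1$-coordinates of $x_\xi'-x_\xi-x_o'+x_o$ for $\xi=\xi_1,\dots,\xi_k$. Then $\lambda$ takes its values in $Z(f)$. By Section 4.2, it attains every point of $Z(f)$. □

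## 5 Consequences

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [10]: every recursively enumerable set of integers is a coordinate projection of some $Z(f)$. In particular, no algorithm decides whether $Z(f)$ is empty.

**Corollary 5.1** *No algorithm decides whether a finite set of 0/1 vectors is the set of tails of the reduced Gröbner basis of some $\mathrm{IP}_{\{A,c\}}$. Likewise, none decides whether a squarefree monomial ideal is an initial ideal of a toric ideal. This holds even if the input is known to consist of the minimal non-faces of a regular triangulation of a pointed cone.*

*Proof:* Take the minimal non-faces of the complex in Theorem 3.2.3. If $f$ has a zero, they are the tails of such a family and generate its initial ideal. Conversely, either property implies that $\mathcal O_\Delta$ meets each non-empty fiber of some matrix exactly once. Choose coordinates on the lattice generated by the columns. Lemma 2.1.2 then gives a unimodular realization, and hence a zero of $f$. □

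**Corollary 5.2** *For each fixed $d\ge10$, no algorithm decides whether a simplicial $(d-1)$-sphere is fanlike.*

*Proof:* For $d=10$ this follows from Theorem 4.3.2. A sphere is fanlike if and only if its suspension is. One direction is Lemma 2.2.2, and the other follows by projecting the link of an apex along that apex. □

A *polynomial family* over $\Delta$ is a matrix $A(s)$ with polynomial entries that is a unimodular realization of $\Delta$ for every $s\in\mathbf N^r$.

**Corollary 5.3** *Each of the following holds for some regular triangulation of a pointed cone, and for some simplicial sphere of dimension nine.*

*(i) An integer linear function of the tableau takes a non-recursive set of values on the unimodular realizations.*

*(ii) No finite list of polynomial families contains all unimodular realizations, up to lattice automorphisms and symmetries of the complex.*

*In particular, for some Picard number the smooth complete toric varieties of dimension ten do not fall into finitely many polynomial families.*

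*Proof:* For (i), encode a set $Z(f)$ with a non-recursive projection. For (ii), encode the infinitely many solutions of $\xi^2-2\eta^2=1$. In a polynomial family, $\det A_B(s)$ takes only the values $\pm1$ and is therefore constant. So $\xi$ and $\eta$ are polynomials in $s$. The identity $(\xi-\sqrt2\eta)(\xi+\sqrt2\eta)=1$ forces both to be constant. Lattice automorphisms do not change the tableau, and the complex has finitely many symmetries. A finite list of families thus accounts for only finitely many solutions. □

**Remark 5.4** *We do not bound the number of rows in Theorem 3.2.3, and the toric ideals in Corollary 5.1 are not required to be homogeneous for the standard grading. Theorem 4.3.2 and its corollaries make no assertion about the subclass of projective varieties. We do not claim that ten is the least possible dimension.*

## References

[1] Batyrev, V.V. *On the Classification of Smooth Projective Toric Varieties*, Tôhoku Math. J. 43, 1991, pp. 569-585.

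[2] Choi, S., H. Jang and M. Vallée. *Complete Non-singular Toric Varieties with Picard Number 4*, arXiv:2504.18134, 2025.

[3] De Loera, J.A., J. Rambau and F. Santos. *Triangulations: Structures for Algorithms and Applications*, Springer 2010.

[4] Ewald, G. and M. Ishida. *Completion of Real Fans and Zariski-Riemann Spaces*, Tôhoku Math. J. 58, 2006, pp. 189-218.

[5] Fulton, W. *Introduction to Toric Varieties*, Princeton University Press 1993.

[6] Gretenkort, J., P. Kleinschmidt and B. Sturmfels. *On the Existence of Certain Smooth Toric Varieties*, Discrete and Computational Geometry 5, 1990, pp. 255-262.

[7] Hoşten, S. and R.R. Thomas. *The Associated Primes of Initial Ideals of Lattice Ideals*, Mathematical Research Letters 6, 1999, pp. 83-97.

[8] Hoşten, S. and R.R. Thomas. *Gomory Integer Programs*, Mathematical Programming 96, 2003, pp. 271-292. Numbering as in arXiv:math/0106031.

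[9] Kleinschmidt, P. *A Classification of Toric Varieties with Few Generators*, Aequationes Mathematicae 35, 1988, pp. 254-266.

[10] Matiyasevich, Yu.V. *Hilbert's Tenth Problem*, MIT Press 1993.

[11] Miller, E., B. Sturmfels and K. Yanagawa. *Generic and Cogeneric Monomial Ideals*, Journal of Symbolic Computation 29, 2000, pp. 691-708.

[12] Mnëv, N.E. *The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties*, Springer Lecture Notes in Mathematics 1346, 1988, pp. 527-543.

[13] Oda, T. *Convex Bodies and Algebraic Geometry*, Springer 1988.

[14] Shitov, Y. *How Hard is the Tensor Rank?*, arXiv:1611.01559, 2016.

[15] Sturmfels, B. *Gröbner Bases and Convex Polytopes*, American Mathematical Society 1996.

[16] Thomas, R.R. *A Geometric Buchberger Algorithm for Integer Programming*, Mathematics of Operations Research 20, 1995, pp. 864-884.

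[17] Thomas, R.R. *The Structure of Group Relaxations*, in K. Aardal, G.L. Nemhauser and R. Weismantel (eds.): "Discrete Optimization", Elsevier 2005.
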